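# A Sharp Slope Threshold for Staircasing in Nonconvex Nonsmooth Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex nonsmooth penalties on the image gradient are expected to produce piecewise constant reconstructions. We study whether the augmented total variation model of Cui and Fan does so as the grid is refined. For a linear ramp, the answer depends on an explicit critical slope, which vanishes in exactly three unoriented directions. Below this slope, the ramp is the unique minimizer in a neighborhood that does not shrink with the mesh, and it is the unique global minimizer if the nonconvex term is weak enough. Above it, every global minimizer develops edges whose contrast does not depend on the mesh. We also prove global optimality and stability for curved images on every grid.

## 1. Introduction

The image reconstruction problem is to estimate an image $g$ from some of its Fourier coefficients. Cui and Fan [1] augment the $\ell_1$-norm, the nuclear norm and the total variation (TV) by a multiple of
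$$\varphi(t)=\frac{\alpha|t|}{1+\alpha|t|}.$$
On an $N\times N$ grid of mesh size $\epsilon=1/N$, their TV model [1, Sect. 4.2] minimizes
$$E(u)=\frac12\|A(u-g)\|^2+\lambda\epsilon\sum\big(|Du|+\beta\varphi(|Du|)\big),\tag{1.1}$$
where $\alpha,\beta,\lambda>0$, $|\cdot|$ is the Euclidean norm, $\|v\|^2=\epsilon^2\sum v^2$, and
$$Du(j)=\big(u(j)-u(j-(1,0)),\ u(j)-u(j-(0,1))\big).$$
The powers of $\epsilon$ are the usual ones, for which $\beta=0$ discretizes a fixed TV problem. The parameter range recommended in [1] is $\alpha\beta\le1/20$.

We let $A$ be the orthogonal projection onto a symmetric set of Fourier modes containing $\{|k|_\infty\le b_0N\}$, for a fixed $b_0\in(0,1/2)$. This covers denoising and the low-frequency masks of [1]. To exclude boundary layers, an *image* is a linear function plus an $N$-periodic function on $\mathbb Z^2$. We minimize over $u=g+v$ with $v$ periodic, and sums run over one period.

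Earlier results suggest that the minimizers should be staircases. On a fixed grid, lower bounds for the nonzero differences of minimizers were proved for anisotropic models by Nikolova [2] and by Chen, Ng and Zhang [3], and for isotropic models by Zeng and Wu [4]. In the one-dimensional continuum, Giga et al. [5] proved that strictly concave jump costs such as $t/(1+t)$ make every minimizer piecewise constant when the datum is continuous. Staircases also arise in the discrete Perona–Malik model [6]. One can instead keep the whole objective convex [7], but in (1.1) this forces $\lambda\alpha^2\beta=O(1/N)$.

We ask whether a smooth ramp can survive in (1.1) when $\alpha,\beta,\lambda$ are fixed and $N\to\infty$. For $s>0$ and a unit vector $\nu$, put
$$g(j)=\epsilon s\,\nu\cdot j,\qquad c(\nu)=\nu_1\nu_2(\nu_2-\nu_1),\qquad S(\nu)=\frac{(1+\alpha\beta)\,c(\nu)^2}{4\lambda\alpha^4\beta^2}.\tag{1.2}$$
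We prove the following, with absolute constants $C_0$ and $C$.

1. If $s<S(\nu)$, then on all fine grids $g$ is the unique minimizer in an $L^2$ ball of fixed radius. If also $\alpha\beta\le c(\nu)^2/C_0$, it is the unique global minimizer (Theorems 3.1 and 3.2).
2. If $s>S(\nu)$, there is no such ball, and every limit of global minimizers has jumps (Theorem 4.1).
3. If $A=I$, $\alpha\beta\le1/20$ and $s<S(\nu)/(1+C\min\{1,\alpha\beta/c(\nu)^2\})$, then $g$ is the unique global minimizer on every grid. This extends to curved images (Theorem 3.3).

In cases 1 and 3 the minimizer has $|Du|=s/N$ at every pixel. So in this setting no lower bound on nonzero gradients holds uniformly in $N$.

The cause is the numerical diffusion of one-sided differences, which balances the concavity of $\varphi$. For convex TV, the resulting blur of diagonal edges was quantified by Caillaud and Chambolle [8]. Our lower bounds use a discrete form of the calibrations of Alberti, Bouchitté and Dal Maso [9]. Their sign structure is that of entropy inequalities for monotone schemes [10].

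Sect. 2 proves the basic inequalities and Sect. 3 the recovery guarantees. Sect. 4 constructs the staircases, and Sect. 5 concludes.

## 2. Notation and Basic Inequalities

In this section we turn the numerical diffusion into inequalities valid for arbitrary perturbations. Throughout, $C$ denotes absolute constants. The positive constants $C',c_1,c_2$ may depend on the parameters, but not on $N$ or $v$. Set
$$\kappa=1+\alpha\beta,\quad \theta=\frac{\alpha\beta}{\kappa},\quad \gamma=\alpha\theta,\quad h(t)=\frac{t^2}{1+\alpha t},\quad F(t)=t-\gamma h(t).$$
Then $t+\beta\varphi(t)=\kappa F(t)$ and $1-\theta\le F'\le1$ on $[0,\infty)$. Since $c(\nu)$ is odd, changing the sign of the image lets us assume $c(\nu)\ge0$.

Let $\bar u$ be a reference image with $D\bar u=\sigma\nu$, where $\sigma\ge0$ and $|\nu|=1$. For a perturbation $v$, let $v_0,v_1,v_2$ be its values at $j$, $j-(1,0)$, $j-(0,1)$. With $n_0=(1,1)$, $n_1=(-1,0)$, $n_2=(0,-1)$, define at each pixel
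$$q=Dv=\sum_kn_kv_k,\quad p=\sigma\nu+q,\quad t=|p|,\quad e=t-\nu\cdot p,\quad T=t+\sigma,\quad \rho=\max_k|v_k|.$$
Note that $e\ge0$ and $|t-\sigma|\le|q|\le\min\{T,2\sqrt2\rho\}$.

Let $\tau=\nu^\perp=(-\nu_2,\nu_1)$ and $a_k=n_k\cdot\tau$. Then $a_0+a_1+a_2=0$ and $a_0a_1a_2=c(\nu)$. If $c(\nu)>0$, exactly one $a_k$ is positive. Its index, denoted by $*$, is constant on each arc of $\{c(\nu)>0\}$. Put
$$Q=\sum_{k\ne*}|a_k|(v_k-v_*)^2 .$$

**Proposition 2.1.** *If $c(\nu)>0$, then $|n_k\cdot\nu|\le2|a_k|/c(\nu)$, and for every $\mu>0$,*
$$\frac{|q|^2}{1+\mu}\le\frac{Q}{c(\nu)}+\frac{4te}{\mu}.\tag{2.1}$$

*Proof.* The first claim follows from $|n_k\cdot\nu|\le\sqrt2$ and $c(\nu)\le\sqrt2|a_k|$.

Write $q=w\nu+y\tau$, and let $k,l$ be the indices other than $*$. Then
$$|v_k-v_l|=|n_*^\perp\cdot q|=a_*|w+\chi y|,\qquad \chi=-n_*\cdot\nu/a_*.$$
We have $|\chi|\le1$. For $*=1,2$ this holds because $a_*=\max_k|a_k|$, and for $*=0$ because $\tau_1,\tau_2>0$. By the Cauchy–Schwarz inequality,
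$$Q\ge\frac{|a_ka_l|}{a_*}(v_k-v_l)^2=c(\nu)(w+\chi y)^2.$$
Finally, $|q|\le|w+\chi y|+\sqrt2|y|$ and $y^2=e(t+\nu\cdot p)\le2te$. A second application of Cauchy–Schwarz gives (2.1). ∎

We need two more elementary facts. For $y>0$ and $0\le\eta\le1$,
$$\frac1{1+y}\le\frac{1-\eta}{1+y/2}+\frac{\eta^2}{y}.\tag{2.2}$$
This follows from $\eta-b\le\eta^2/(4b)$ with $b=y/(2+2y)$. Also, if $\Psi:\mathbb R\to\mathbb R^2$ has a Lipschitz derivative, Taylor's formula and $\sum_kn_k=0$ give
$$\sum_kn_k\cdot\Psi(v_k)=\Psi'(v_*)\cdot q+\sum_{k\ne*}\int_{v_*}^{v_k}(v_k-r)\,n_k\cdot\Psi''(r)\,dr.\tag{2.3}$$
The left side is the discrete divergence $D_1\Psi_1(v)+D_2\Psi_2(v)$.

**Definition 2.1.** The image $\bar u$ is *$(s,\ell,c)$-regular* if all $\nu(j)$ lie in one arc of $\{c(\nu)>0\}$ and, at every pixel,
$$0<\sigma\le\epsilon s,\qquad |D_1\nu|,\,|D_2\nu|\le\epsilon\ell,\qquad c(\nu)\ge c>0.$$

The ramp (1.2) is $(s,0,c(\nu))$-regular when $c(\nu)>0$.

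**Proposition 2.2.** *Let $\bar u$ be $(s,\ell,c)$-regular, let $\omega>0$, and put $\delta=c/(3\omega)$. For every periodic $v$,*
$$\frac\omega2\sum\Big(1-\frac\rho\delta\Big)_+Q\le\sum e+\epsilon\Big(\frac{s\omega^2}2+\ell\omega\Big)\sum v^2.\tag{2.4}$$

*Proof.* Let $\hat r$ be $r$ clipped to $[-\delta,\delta]$. At pixel $j$ put
$$z(r)=\cos(\omega\hat r)\nu+\sin(\omega\hat r)\tau,\qquad \Psi^j(r)=\int_0^r(z-\nu).$$
For $k\ne*$, Proposition 2.1 gives $-n_k\cdot z'(r)\ge\omega|a_k|(1-|r|/\delta)_+$. Since $|z|=1$,
$$(z(v_*)-\nu)\cdot q\le e+\sigma(1-\cos\omega\hat v_*)\le e+\tfrac12\sigma\omega^2v_*^2.$$
Hence (2.3) yields
$$\sum_kn_k\cdot\Psi^j(v_k)\le e+\tfrac12\sigma\omega^2v_*^2-\tfrac\omega2(1-\rho/\delta)_+Q.$$
Now sum over $j$. The index $*$ is constant, so $\sum v_*^2=\sum v^2$. The vector $\Psi^j(r)$ is obtained from $\nu(j)$ by a matrix that is independent of $j$ and has norm at most $\omega r^2/2$. Summation by parts therefore bounds the sum of the left sides below by $-\epsilon\ell\omega\sum v^2$. ∎

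The next inequality controls the pixels at which $v$ is large.

**Proposition 2.3.** *Let $\bar u$ be $(s,\ell,c)$-regular and let $m(r)=\min\{m_0,Lr^2\}$ with $m_0,L>0$. For every periodic $v$,*
$$\sum Tm(\rho)\le8m_0\sum e+C\epsilon\big(sL+\ell\sqrt{Lm_0}\big)\sum v^2.\tag{2.5}$$

*Proof.* By homogeneity, take $m_0=1$. Let $G(r)=\int_0^rm(17x)\,dx$, so that $|G(r)|\le17\sqrt L\,r^2$. Let $M_i\in[0,1]$ be the mean of $G'$ between $v_0$ and $v_i$. Define
$$Z=t-\sum_i\nu_ip_i(1-M_i)=e+\sum_i\nu_iD_iG(v)+\sigma\sum_i\nu_i^2M_i.$$
Summation by parts and $M_i\le CL\rho^2$ give
$$\sum Z\le\sum e+C\epsilon(sL+\ell\sqrt L)\sum v^2.$$
By Cauchy–Schwarz, $Z\ge t-(t^2-\sum_ip_i^2M_i)^{1/2}\ge0$.

Suppose $t\ge20\sigma$, and choose $i$ with $|q_i|$ maximal. Then $|p_i|\ge(t-\sigma)/\sqrt2-\sigma\ge0.6t$. If the segment between $v_0$ and $v_i$ meets $(-\rho/17,\rho/17)$, then
$$\rho\le|v_0|+|q_i|\le2|q_i|+\rho/17,$$
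so its length is at least $8\rho/17$. Thus at most a quarter of the segment ever lies in that interval, and $M_i\ge\frac34m(\rho)$. It follows that
$$Z\ge\frac{p_i^2M_i}{2t}\ge0.135\,t\,m(\rho)\ge\tfrac18Tm(\rho).$$
At the remaining pixels, $Tm(\rho)\le21\epsilon sL\rho^2$. ∎

## 3. Recovery Guarantees

In this section we prove local recovery, then global recovery, and then the extension to curved images. We write $\omega_0=2\gamma/c$. In Sects. 3.1 and 3.2, $\bar u=g$ is the ramp (1.2), $\sigma=\epsilon s$ and $c=c(\nu)$. Then
$$S(\nu)=\frac1{\lambda\kappa\omega_0^2},\qquad E(g+v)-E(g)=\frac12\|Av\|^2+\lambda\kappa R(v),\tag{3.1}$$
where $R(v)=\epsilon\sum(F(t)-F(\sigma))$.

### 3.1. Local Recovery of Ramps

Let $[v]=\|\min\{|v|,1\}\|$, so that $[v]\le\|v\|$.

**Theorem 3.1.** *If $0<s<S(\nu)$, there is $\eta>0$ such that, for all large $N$,*
$$E(g+v)\ge E(g)+\eta[v]^2\qquad\text{whenever }[v]\le\eta.$$

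*Proof.* Fix $\omega>\omega_0$ with $\lambda\kappa s\omega^2<1$. Since $\sum q=0$,
$$R(v)=\epsilon\sum(e-\gamma B),\qquad B=h(t)-h(\sigma)-h'(\sigma)\,\nu\cdot q.$$
The function $h(|p|)$ is convex. Its Hessian is at most $2I$ and is uniformly positive on bounded sets. Hence $c_1h(|q|)\le B\le|q|^2$ when $\sigma\le1$.

*Step 1: bounded perturbations.* Suppose $|v|\le r_1$ and $\sigma\le r_1$, where $r_1<\min\{1,\delta\}$. Then $t\le4r_1$, and (2.1) and (2.4) give
$$\gamma\sum|q|^2\le(1+\mu)\Big(\frac{\omega_0}{\omega(1-r_1/\delta)}+\frac{16\gamma r_1}\mu\Big)\Big(\sum e+\frac{\epsilon s\omega^2}2\sum v^2\Big).$$
Choose $\mu$ and then $r_1$ so small that the product of the first two factors is at most $1$. We obtain
$$R(v)\ge-\tfrac12s\omega^2\|v\|^2.\tag{3.2}$$

*Step 2: arbitrary perturbations.* We claim that, for large $N$ and all $v$,
$$R(v)\ge-\tfrac12s\omega^2[v]^2-C'[v]^4.\tag{3.3}$$
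For $r\le r_1$, let $v^r$ be $v$ clipped to $[-r,r]$, and let $\Lambda(r)=\epsilon^2\#\{|v|>r\}$. Then $\|v^r\|\le[v]$ and $\Lambda(r)\le[v]^2/r^2$.

Clipping affects only pixels with $\rho>r$. There $|Dv^r|\le|q|$, and $F(t)$ decreases by at least $(1-\theta)(|q|-|Dv^r|)-2\sigma$. If $\rho\ge10r$, then either $Dv^r=0$ or $|q|\ge9r/\sqrt2\ge2|Dv^r|$. Therefore
$$R(v)\ge R(v^r)-6s\Lambda(r)+\frac{1-\theta}2\,\epsilon\sum_{\rho\ge10r}|q|.\tag{3.4}$$

Take $r=r_1/20$. If $\Lambda(r)>1/2$, then (3.3) follows from $R\ge-s$. Otherwise, apply the Sobolev inequality on the torus to the piecewise constant interpolant of $(|v|-10r)_+$. It bounds the last term of (3.4) below by $c_2\sqrt{\Lambda(r_1)}$.

If $c_2\sqrt{\Lambda(r_1)}\ge6s\Lambda(r)$, then (3.2) for $v^r$ gives the claim. If not, then $\Lambda(r_1)\le C'[v]^4$, and we use (3.4) at level $r_1$ and (3.2) for $v^{r_1}$.

*Step 3: the mask.* Apply (3.3) with $\gamma$ replaced by some $\gamma'\in(\gamma,\alpha)$ satisfying $2\gamma'/c<\omega$. This gives
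$$R(v)\ge-\tfrac12s\omega^2[v]^2-C'[v]^4+(\gamma'-\gamma)c_1\epsilon\sum h(|q|).\tag{3.5}$$

Take a smooth even function on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with values in $[0,1]$, equal to $1$ at $0$ and supported in $\{|x|_\infty\le b_0\}$. Let $(K_j)_{j\in\mathbb Z^2}$ be its Fourier coefficients. Then $\sum_jK_j=1$ and $\|K*v\|\le\|Av\|$.

Writing differences along lattice paths gives $|v-K*v|\le H*|q|$, where $H\ge0$ and $\sum_jH_j\le\sum_j|K_j||j|_1<\infty$. We have $\min\{x,1\}^2\le(1+\alpha)h(x)$, and $h(bx)\le b^2h(x)$ for $b\ge1$. Jensen's inequality thus gives $[v-K*v]^2\le C'\epsilon^2\sum h(|q|)$. Hence, for any fixed $\mu>0$,
$$[v]^2\le(1+\mu)\|Av\|^2+C'\epsilon^2\sum h(|q|).$$
For large $N$, the last term is absorbed by the last term of (3.5), so
$$E(g+v)-E(g)\ge\tfrac12\big((1+\mu)^{-1}-\lambda\kappa s\omega^2\big)[v]^2-C'[v]^4.$$
Taking $\mu$ and then $\eta$ small finishes the proof. ∎

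### 3.2. Global Recovery of Ramps

We first bound the limiting cost of an edge from below.

**Definition 3.1.** A Lipschitz map $\Psi:\mathbb R\to\mathbb R^2$ is *admissible* if
$$\sum_kn_k\cdot\Psi(v_k)\le F\Big(\Big|\sum_kn_kv_k\Big|\Big)\qquad\text{for all }v_0,v_1,v_2\in\mathbb R.$$
For $a>0$ and a unit vector $\nu'$, let $\Theta(a,\nu')$ be the supremum of $\nu'\cdot(\Psi(a)-\Psi(0))$ over admissible $\Psi$.

Translations and mollification preserve admissibility. The choice $\Psi(r)=(1-\theta)r\nu'$ shows that $\Theta(a,\nu')\ge(1-\theta)a$.

For $u\in BV_{\rm loc}$, let $\nabla^du$ be the diffuse part of its gradient and $J_u$ its jump set. On $J_u$, let $a=u^+-u^->0$ be the height and $\nu_u$ the normal toward the larger value. The chain rule [11, Thm. 3.96] states that, for Lipschitz $C^1$ maps $\Psi$,
$$\operatorname{div}\Psi(u)=\Psi'(u)\cdot\nabla^du+(\Psi(u^+)-\Psi(u^-))\cdot\nu_u\,\mathcal H^1|_{J_u},\tag{3.6}$$
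where $u$ is taken as its approximate limit off $J_u$. We identify periodic arrays with piecewise constant functions on $\mathbb T^2$.

**Proposition 3.1.** *Let $s>0$ and $\nu$ be arbitrary, and suppose $E(g+v_N)\le E(g)$ along a sequence $N\to\infty$. Along a subsequence, $v_N\to v\in BV(\mathbb T^2)$ in $L^1$, and with $u(x)=s\nu\cdot x+v(x)$,*
$$\liminf\|Av_N\|\ge\|v\|_{L^2},\qquad \liminf R(v_N)\ge|\nabla^du|(\mathbb T^2)+\int_{J_u}\Theta(a,\nu_u)\,d\mathcal H^1-s.\tag{3.7}$$

*Proof.* The bound $E(g)\le\lambda\kappa s$ controls the mean of $v_N$ and gives $\epsilon\sum t\le\kappa s$. Compactness in $BV$ provides the subsequence. Each fixed Fourier coefficient converges and is eventually retained by $A$, which proves the first inequality.

We may assume that $R(v_N)$ tends to its lower limit and that the measures $\epsilon\sum F(t(j))\delta_{\epsilon j}$ converge weakly to a measure $\pi$. Then $R(v_N)\to\pi(\mathbb T^2)-s$.

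Apply the inequality of Definition 3.1 to $g+v_N$, multiply by a nonnegative test function, and sum by parts. In the limit, $\operatorname{div}\Psi(u)\le\pi$. Take the pointwise supremum of the densities in (3.6) over a countable $C^1_{\rm loc}$-dense family of smooth admissible maps. On $J_u$, this supremum is $\Theta(a,\nu_u)$.

For the diffuse part, take $\Psi'=(1-\eta)\chi\nu'$, where $\nu'$ is any unit vector and $0\le\chi\le1$ is a smooth bump equal to $1$ at any prescribed level. Then
$$\sum_kn_k\cdot\Psi(v_k)\le\min\Big\{(1-\eta)|q|,\ 2\int\chi\Big\}.$$
So $\Psi$ is admissible once $2\int\chi\le F(\eta/\gamma)$. Letting $\eta\to0$ shows that $\pi\ge|\nabla^du|$ off $J_u$. ∎

In one dimension, concavity saves an amount of order $a^2$ on a small jump of height $a$. When $c(\nu)\ne0$, the saving here is only cubic.

**Proposition 3.2.** *There is an absolute constant $C_1$ with the following property. If $c=c(\nu)>0$, $\theta\le c^2/C_1$, and $x=\omega_0a$ satisfies $x^2\le48\theta$, then*
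$$\Theta(a,\nu)\ge a\Big(1-\frac{x^2}{24}+\frac{x^4}{10^4\,\theta}\Big).\tag{3.8}$$

*Proof.* Put
$$\eta=\frac{x^2}{96\theta}\le\frac12,\qquad \gamma_1=\frac{1-\eta}{1-\theta\eta^2}\,\gamma\le\Big(1-\frac\eta2\Big)\gamma.$$
On $I=[-a/2,a/2]$, define the rotating vector $z=\nu\cos\phi+\tau\sin\phi$ by
$$\phi'=\frac{2\gamma_1}{c(z)},\qquad\phi(0)=0.$$
Since $x\le c\sqrt{48/C_1}$, for large $C_1$ the solution exists on $I$, with $|\phi|\le x$ and $c(z)\ge c/2$. Differentiating the equation gives
$$0<\phi'\le2\omega_0,\qquad |\phi''|\le C\phi'\omega_0/c,\qquad |\phi'''|\le C\omega_0^3/c^2.\tag{3.9}$$

Let $\Psi'=(1-\theta\eta^2)z$ on $I$ and $\Psi'=0$ elsewhere. We show that $\Psi$ is admissible. Clipping to $I$ does not increase $|q|$, so we may assume that all $v_k\in I$ and $t=|q|>0$.

Take $e$ and $Q$ relative to the direction $z(v_*)$, with $\sigma=0$. For $k\ne*$, the function $-n_k\cdot z'=\phi'|n_k\cdot z^\perp|$ is positive. By (3.9) and Proposition 2.1, its logarithmic derivative is at most $C\omega_0/c$ in absolute value. So (2.3) gives
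$$\sum_kn_k\cdot\Psi(v_k)\le(1-\theta\eta^2)\Big(t-e-\gamma_1\exp(-Y)\frac{Q}{c(z(v_*))}\Big),\qquad Y=\frac{C\omega_0t}c.$$

We have $\omega_0t/c=2\theta\alpha t/c^2$ and $\omega_0t\le\sqrt2x$. For large $C_1$, it follows that $2Y\le\min\{\alpha t/8,1/2\}$, and hence $\exp(Y)(1+\alpha t/4)\le1+\alpha t/2$. Now use (2.1) with $\mu=\alpha t/4$, the bound $16\gamma_1/\alpha\le1$, and then (2.2):
$$\sum_kn_k\cdot\Psi(v_k)\le t-\theta\eta^2t-\frac{(1-\eta)\gamma t^2}{1+\alpha t/2}\le F(t).$$
Thus $\Psi$ is admissible.

Expand $\phi^2$ at $0$ using (3.9). Its cubic term integrates to zero over $I$, so
$$\frac{\Theta(a,\nu)}a\ge1-\theta\eta^2-\frac1{2a}\int_I\phi^2\ge1-\theta\eta^2-\Big(1-\frac\eta2\Big)\frac{x^2}{24}-\frac{Cx^4}{c^2}.$$
The right side equals $1-x^2/24+x^4/(9216\,\theta)-Cx^4/c^2$. This proves (3.8) for large $C_1$. ∎

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, if $\alpha\beta\le c(\nu)^2/C_0$ and $0<s<S(\nu)$, then $g$ is the unique global minimizer of (1.1) for all large $N$.*

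*Proof.* Let $m(r)=\min\{1,\omega_0^2r^2/2\}$, and let $M$ be its mean over any interval of length $a$. We claim that, for every unit vector $\nu'$,
$$\Theta(a,\nu')\ge a(1-M)\,\nu\cdot\nu'.\tag{3.10}$$
If $M\ge\theta$ or $\nu\cdot\nu'\le1-\theta$, this follows from $\Theta\ge(1-\theta)a$.

Otherwise put $d=|\nu'-\nu|$ and $x=\omega_0a$, so that $d^2<2\theta$. The mean of $m$ is smallest on the centered interval, which gives $M\ge\min\{x^2/24,1/3\}$. Thus $x^2/24\le M<\theta$.

For large $C_0$, we have $c(\nu')\ge c/2$, and $x'=2\gamma a/c(\nu')$ satisfies
$$|x'^2-x^2|\le Cx^2d/c\le x^2/4.$$
Proposition 3.2 therefore applies in the direction $\nu'$. Together with Young's inequality, it gives
$$\frac{\Theta(a,\nu')}a\ge1-M-\frac{Cx^2d}c+\frac{x^4}{2\cdot10^4\,\theta}\ge1-M-\frac{C\theta d^2}{c^2}\ge(1-M)\Big(1-\frac{d^2}2\Big).$$
This is (3.10).

If the theorem fails, there are $v_N\ne0$ with $E(g+v_N)\le E(g)$ and $N\to\infty$. Take $u,v$ from Proposition 3.1, and let $G'=1-m$. On $J_u$, let $M$ be the mean of $m$ over $[v^-,v^+]$. The measure $\nu\cdot\nabla G(v)$ has total integral zero on $\mathbb T^2$, so the chain rule gives
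$$s\int(1-m(v))\,dx=\int(1-m(v))\,\nu\cdot\nabla^du+\int_{J_u}a(1-M)\,\nu\cdot\nu_u\,d\mathcal H^1.$$
By (3.7) and (3.10),
$$\liminf R(v_N)\ge-s\int m(v)\,dx\ge-\tfrac12s\omega_0^2\|v\|_{L^2}^2.$$
Then (3.1) yields $(1-s/S(\nu))\|v\|_{L^2}^2\le0$, so $v=0$. Hence $[v_N]^2\le\|v_N\|_{L^1}\to0$, contradicting Theorem 3.1. ∎

### 3.3. Stable Recovery of Curved Images

The next result holds on every grid and throughout the parameter range of [1].

**Theorem 3.3.** *Let $A=I$ and $\alpha\beta\le1/20$, and let $g$ be any image. Suppose that $\bar u$ is an $(s,\ell,c)$-regular critical point of (1.1). With a suitable absolute constant $C$, put*
$$\zeta=\min\{1,\theta/c^2\},\qquad \Gamma=(1+C\zeta)\,\lambda\kappa\,(s\omega_0^2+2\ell\omega_0).$$
*Then, for every periodic $v$,*
$$E(\bar u+v)-E(\bar u)\ge\tfrac12(1-\Gamma)\|v\|^2.\tag{3.11}$$
*If $\Gamma<1$, then $\bar u$ is the unique global minimizer. In that case, for any periodic noise $w$, every global minimizer $u$ for the datum $g+w$ satisfies $\|u-\bar u\|\le2\|w\|/(1-\Gamma)$.*

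*Proof.* Since $\bar u$ is critical, the left side of (3.11) equals
$$\tfrac12\|v\|^2+\lambda\kappa\epsilon\sum\big(F(t)-F(\sigma)-F'(\sigma)\,\nu\cdot q\big).$$
A direct calculation shows that the summand is
$$F'(\sigma)e-\frac{\gamma(t-\sigma)^2}{(1+\alpha\sigma)^2(1+\alpha t)}\ge(1-\theta)e-\gamma X,\qquad X=\frac{|q|^2}{1+\alpha T}.\tag{3.12}$$

Since $\theta\le1/21$, we may take $\omega=\omega_0/(1-17\theta)$. Let $\delta=c/(3\omega)$, $\eta=\min\{1,\rho/\delta\}$ and $Y=|q|^2/(1+\alpha T/2)$. By (2.2),
$$X-(1-\eta)Y\le\eta^2T/\alpha.$$
As $Y\ge X$, the same difference is also at most $\eta X\le3T\rho^2/\delta$. It is therefore at most $Tm(\rho)$, where
$$m(r)=\min\{1/\alpha,Lr^2\},\qquad L=\min\{1/(\alpha\delta^2),\,3/\delta\}.$$
By (2.1) with $\mu=\alpha T/2$, we have $Y\le Q/c+8e/\alpha$. Hence
$$\gamma X\le\tfrac{\omega_0}2(1-\rho/\delta)_+Q+8\theta e+\gamma Tm(\rho).$$

Sum this inequality and apply (2.4) and (2.5). Since $\omega_0/\omega+16\theta=1-\theta$, we obtain
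$$\gamma\sum X\le(1-\theta)\sum e+\epsilon\Big(\tfrac12s\omega_0\omega+\ell\omega_0+Cs\gamma L+C\ell\sqrt{\theta\gamma L}\Big)\sum v^2.$$
Here $\omega\le(1+C\theta)\omega_0$, $\gamma L\le C\zeta\omega_0^2$ and $\theta\le\zeta$. Together with (3.12), this proves (3.11).

Replacing $g$ by $g+w$ changes the left side of (3.11) by at most $\|w\|\|v\|$, which gives the last claim. ∎

**Remark 1.** A ramp is a critical point for its own datum and has $\ell=0$. This gives statement 3 of the introduction.

**Remark 2.** Let $U$ be smooth, with a periodic nonvanishing gradient. Suppose its samples are $(s,\ell,c)$-regular for large $N$, with fixed constants for which $\Gamma<1$. These samples are critical for a datum within $O(\epsilon)$ of
$$U-\lambda\kappa\operatorname{div}(\nabla U/|\nabla U|).$$
So, for this fixed datum, all global minimizers converge to the smooth image $U$ in $L^2$ at rate $O(1/N)$.

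## 4. Staircasing above the Critical Slope

In this section we show that $S(\nu)$ cannot be increased. The competitors are staircases whose edges have a hyperbolic tangent profile.

**Theorem 4.1.** *Let $g$ be the ramp (1.2), with $s>S(\nu)$ and arbitrary $\alpha,\beta,\lambda>0$.*

1. *For every $r_0>0$ there is $\Delta>0$ such that, for all large $N$, some $v$ with $|v|\le r_0$ satisfies $E(g+v)\le E(g)-\Delta$.*
2. *There is $d>0$ such that, for all large $N$, every global minimizer $u_N$ satisfies*
$$\epsilon\sum_{|Du_N|\ge d}|Du_N|\ge d.$$
*Moreover, every $L^1$ limit $u$ of global minimizers has $\mathcal H^1(J_u)>0$.*

*Proof.* Fix $\eta\in(0,1)$ and $\xi>0$, and write $c=c(\nu)$. By Dirichlet's approximation theorem, there are $k\in\mathbb Z^2$ with arbitrarily large $K=|k|$ such that $\nu'=k/K$ satisfies $|\nu'-\nu|=O(K^{-2})$. We let $N\to\infty$ with $K$ fixed. Implied constants do not depend on $K$, once $N$ is large.

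Put $P=N/K$, $a=(1-\eta)s/K$ and $b=\xi a$. Define
$$W(r)=\frac{ab}2\sum_{n\in\mathbb Z}\operatorname{sech}^2\big(b(r-nP)\big),\qquad V(r)=\int_0^r\Big(W-\frac aP\Big),\qquad v(j)=V(\nu'\cdot j).$$
Then $v$ is $N$-periodic and $|v|\le a$. Also $W=O(K^{-2})$, $|W'|\le2bW$ and $|W''|\le4b^2W$.

Let $k_0$ be the primitive integer vector in the direction of $k$. The values of $k_0\cdot j$ are equidistributed modulo $N$. Comparing a Riemann sum of step $1/|k_0|\le1$ with its integral gives, for smooth $P$-periodic $\Phi$,
$$\Big|\epsilon\sum\Phi(\nu'\cdot j)-K\int_0^P\Phi\Big|\le K\int_0^P|\Phi'|.\tag{4.1}$$
Since $V(Px)\to a(\frac12-x)$ for $0<x<1$, it follows that $\|v\|^2\to a^2/12$.

By Taylor's formula, $p=p^0+p^1$, where
$$p^0=\sigma\big(\nu-(1-\eta)\nu'\big),\qquad p^1=W\nu'-\tfrac12W'\,(\nu_1'^2,\nu_2'^2)+O(b^2W).$$
Their components satisfy
$$\nu\cdot p^0\ge\eta\sigma,\qquad \tau\cdot p^0=O(\sigma K^{-2}),$$
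$$\nu\cdot p^1=W(1+O(K^{-1})),\qquad \tau\cdot p^1=-\tfrac c2W'+O(K^{-2}W).$$
The function $|p|-\nu\cdot p$ is subadditive, and it is at most $(\tau\cdot p)^2/(2\nu\cdot p)$ when $\nu\cdot p>0$. Also $t\ge\nu\cdot p^1$. Hence
$$e-\gamma h(t)\le\frac{c^2W'^2}{8W}-\gamma W^2+O(K^{-3}W+K^{-4}\sigma).\tag{4.2}$$

We have $\int_0^PW=a$ and, as $N\to\infty$,
$$\int_0^P\frac{W'^2}W\to\frac{4ab^2}3,\qquad\int_0^PW^2\to\frac{a^2b}3.$$
The derivatives of both integrands are $O(K^{-3}W)$. Since $R(v)=\epsilon\sum(e-\gamma h(t))+O(\epsilon)$ and $\|Av\|\le\|v\|$, estimates (4.1) and (4.2) give
$$\limsup_{N\to\infty}\big(E(g+v)-E(g)\big)\le a^2\Big[\frac1{24}+(1-\eta)\lambda\kappa s\Big(\frac{c^2\xi^2}6-\frac{\gamma\xi}3\Big)\Big]+O(K^{-3}).$$

If $c\ne0$, take $\xi=\gamma/c^2$. The bracket becomes $\frac1{24}\big(1-(1-\eta)s/S(\nu)\big)$, which is negative for small $\eta$. If $c=0$, the bracket is negative for large $\xi$. Since $a^2$ has order $K^{-2}$, a large $K$ proves part 1.

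For part 2, fix one such $\Delta$. A global minimizer has $R\le-\Delta/(\lambda\kappa)$ and $\epsilon\sum t\le\kappa s$. Using $h(t)\le\min\{t^2,t/\alpha\}$, we get
$$\frac\Delta{\lambda\kappa}\le\gamma\epsilon\sum h(t)\le\gamma d\kappa s+\theta\epsilon\sum_{t\ge d}t.$$
This gives the first assertion for small $d$. If a limit $u$ had $\mathcal H^1(J_u)=0$, then (3.7) would give $\liminf R\ge|\nabla u|(\mathbb T^2)-s\ge0$, a contradiction. ∎

**Remark 3.** For the values $\alpha=0.5$, $\beta=0.1$ used in [1], we have $S(\nu)=420\,c(\nu)^2/\lambda$. This equals $210/\lambda$ for $\nu=(1,-1)/\sqrt2$ and vanishes for $\nu=(1,1)/\sqrt2$. By Theorems 3.3 and 4.1, denoising returns a sufficiently gentle diagonal ramp exactly, while its mirror image acquires edges.

**Remark 4.** The anisotropic model, with penalty $\kappa F(|D_1u|)+\kappa F(|D_2u|)$, has no positive threshold. If $\nu_1\ne0$, perturb the ramp by the indicator of the line $j_1\equiv0\pmod N$. The second variation is at most $\epsilon+2\lambda\kappa F''(\sigma|\nu_1|)$, which tends to $-4\lambda\alpha^2\beta$. The case $\nu_2\ne0$ is symmetric. This is the second-order mechanism of [2].

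## 5. Conclusions

The augmented TV model has the critical slope (1.2). For all parameter values, it is the exact threshold for local minimality uniformly in the mesh. It is also the exact threshold for global minimality when $\alpha\beta\le c(\nu)^2/C_0$.

The constant $C_0$ is large and we have not optimized it. In the rest of the range $\alpha\beta\le1/20$, we have determined the global denoising threshold only up to the factor $1+C\min\{1,\alpha\beta/c(\nu)^2\}$. Whether this factor can be removed is open. We have not treated Neumann boundary conditions or masks with a fixed number of radial lines.
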